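# Attainable limit distributions for estimators of a decreasing density from grouped data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A non-increasing density $f$ is estimated from counts in classes of width $h\to0$. We determine which distributions $G$ can be the limit of $n^{1/3}(T_n(x)-f(x))$ for one sequence of estimators $T_n$, every such $f$, and almost every $x$ with $f(x)>0$. This is possible if and only if $h=O(n^{-1/3})$ and, for each $\varepsilon>0$, there is a $C$ such that $G$ gives mass at least $\exp\{-C(1+|t|^3)\}$ to every interval $(t,t+\varepsilon]$. Thus neither the cube root rate nor the cubic order of Chernoff's tail exponent can be improved, even outside a null set. Necessity uses only differentiable densities with slope between $-3$ and $-1$. The estimators constructed for sufficiency work wherever $f$ is positive and differentiable, but need not be monotone.

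*MSC:* 62G07; 62G20

*Keywords:* Asymptotic distribution; Baire category; Chernoff's distribution; Counts; Lower bound; Superefficiency

## 1. Introduction

Suppose that a sample $X_1,\dots,X_n$ is drawn from a non-increasing density $f$ on $[0,\infty)$. At a point where $f'<0$, the estimator of Grenander (1956) converges at rate $n^{1/3}$, and its limit is $(4f|f'|)^{1/3}$ times a variable with Chernoff's distribution (Prakasa Rao, 1969). The logarithm of Chernoff's density behaves like $-2|t|^3/3$ in the tails (Groeneboom, 1989). For data recorded only as the counts

$$N_k=\#\{i:(k-1)h<X_i\le kh\},\qquad k=1,2,\dots, \tag{1}$$

Woodroofe and Zhang (1999) introduced a piecewise linear isotonic estimator $\bar f_n$, whose limits were found by Zhang et al. (2001). If $f$ is differentiable near $x$, with derivative bounded away from zero, and $h=o(n^{-1/3})$, they obtain the same limit as for ungrouped data. Given a second derivative, they obtain other limits for $h=cn^{-1/3}$, and a normal limit at the faster rate $(nh)^{1/2}$ when $nh^3\to\infty$ and $nh^5\to0$. Tang et al. (2012) found a similar division for current status data. Limits more concentrated than Chernoff's can also be produced by smoothing (van der Vaart and van der Laan, 2003) or, in isotonic regression, by averaging over subsamples (Banerjee et al., 2019).

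It is natural to ask how far such improvements can go without a second derivative. The usual lower bounds do not answer this, because their alternatives change with $n$ and are built for one prescribed point. This is true of the rate bound of Cator (2011), of the pointwise bounds on superefficiency of Brown and Low (1996) and Cai and Low (2005), and of the minimax tail bounds of Ma et al. (2024). For a fixed density the picture can be different: Brown et al. (1997) show that in some non-parametric problems every parameter is a point of superefficiency. In regular parametric models the corresponding question is settled by the almost everywhere convolution theorem (van der Vaart, 1998, Chapter 8), under which limit laws have a normal factor outside a null set. Chernoff's law has no normal factor, since its tails are too light.

This paper gives a counterpart for the present problem, with the null set taken in $x$. The condition that replaces the normal factor is that for every $\varepsilon>0$ there be a $C<\infty$ with

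$$G(t+\varepsilon)-G(t)\ge e^{-C(1+|t|^3)}\quad\text{for all real }t. \tag{2}$$

Section 2 contains the lower bound, which applies to ungrouped data as well. Section 3 reduces the construction of estimators to a problem about a Gaussian sequence. The main result, Theorem 4.4, is in Section 4. It states that $G$ can be attained from the counts at rate $n^{1/3}$, for every non-increasing density and at almost every point of its support, exactly when $h=O(n^{-1/3})$ and (2) holds. Allowing a scale factor that depends continuously on $f(x)$ and $f'(x)$ adds no further laws.

## 2. Superefficiency

An estimator $T_n(x)$ is a real, jointly measurable function of $x$ and the data. In this section the data may be the whole sample. Write

$$U_n(f,x)=n^{1/3}(T_n(x)-f(x)).$$

Let $\mathcal D$ be the set of densities that vanish on $[1,\infty)$ and are differentiable on $[0,1]$, one-sidedly at the ends, with $-3\le f'\le-1$. They satisfy $1-x\le f(x)\le3$, and they meet the standing assumption of Zhang et al. (2001) at every point of $(0,1)$.

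Let $\mathcal C$ consist of the members of $\mathcal D$ with a continuous derivative on $[0,1]$. It is complete in the metric $\sup|f'-g'|$. A property holds for *generic* $f$ if it holds on a countable intersection of dense open subsets of $\mathcal C$. By Baire's theorem such an intersection is dense. For $0<\delta<1$, put
$$\mathcal C_\delta=\{f\in\mathcal C:-3+\delta\le f'\le-1-\delta\}.$$
Mixing with the density $2(1-x)$ shows that $\bigcup_\delta\mathcal C_\delta$ is dense in $\mathcal C$.

A *scale function* is a continuous map $s:(0,\infty)\times(-\infty,0)\to(0,\infty)$. Write $s_f(x)=s(f(x),f'(x))$. Given $s$ and a continuous $\chi:[-\infty,\infty]\to[0,1]$, let

$$q_n(f,x,t)=E_f\,\chi\Big(\frac{U_n(f,x)}{s_f(x)}-t\Big),\qquad 0<x<1 .$$

We seek conditions under which

$$\liminf_{n\to\infty}q_n(f,x,0)=0\quad\text{for almost every }x\in(0,1). \tag{3}$$

For $g,\tilde g\in\mathcal D$ and any statistic $0\le\varphi\le1$, the total variation bound for product measures gives

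$$|E_g\varphi-E_{\tilde g}\varphi|\le n\sup|g-\tilde g|. \tag{4}$$

**Lemma 2.1.** *Suppose that for every $\delta$, every $f\in\mathcal C_\delta$ and every integer $k\ge1$, there is a $g\in\mathcal C$ with $\sup|g'-f'|\le\delta$ and*

$$\int_0^1\inf_{n\ge k}q_n(g,x,0)\,dx<\frac1k. \tag{5}$$

*Then (3) holds for generic $f$.*

**Proof.** By (4) and the continuity of $\chi$ and $s$, the function $q_n(g,x,0)$ is continuous in $g\in\mathcal C$. The integral in (5) is therefore upper semicontinuous, by Fatou's lemma. So (5) defines an open set, which is dense by hypothesis. On the intersection of these sets, (3) follows by monotone convergence. □

The next lemma is the main step. An estimator that very rarely makes errors of a certain size cannot respond to one small bump of that height. A single bump covers a length of only $O(n^{-1/3})$, however, and many bumps can be detected collectively. We therefore add bumps at a succession of scales, each time as many as the estimator tolerates.

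For $0<\eta<1$, fix a continuously differentiable function $\phi$ on the line that vanishes outside $(0,1)$, has integral zero, and equals $1$ on an open interval of length $1-\eta$. Call this interval the *plateau*, and put $\kappa=\sup|\phi'|$. Lebesgue measure is denoted by $|\cdot|$.

**Lemma 2.2.** *Let*

$$Q(t)=\sup_{f\in\mathcal D}\ \limsup_{n\to\infty}\int_0^1q_n(f,x,t)\,dx .$$

*If for every $K$ there is a real $t$ with $Q(t)<e^{-K(1+|t|^3)}$, then (3) holds for generic $f$.*

**Proof.** Fix $\delta$, $f\in\mathcal C_\delta$ and $k$, and put $\eta=1/(14k)$. We construct the $g$ required in Lemma 2.1. Set

$$A=(1+|t|)\max_{[0,1-\eta]}s_f,\qquad \Lambda=\exp\{\kappa^3A^3/(\delta\eta)\},\qquad \varepsilon=\eta^3/\Lambda .$$

We have $\varepsilon\ge e^{-K(1+|t|^3)}$ for a $K$ that does not depend on $t$. Hence $t$ can be fixed so that

$$Q(t)<\varepsilon. \tag{6}$$

*Step 1: one bump.* For sample size $n$, put $w=\kappa An^{-1/3}/\delta$. A *cell* is an interval $I=(jw,(j+1)w)\subset[0,1-\eta]$ with $j$ an integer. Its bump is

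$$\psi_I(x)=n^{-1/3}\,t\,s_f(jw)\,\phi(x/w-j),$$

and $I^*\subset I$ denotes the image of the plateau. Note that $|\psi_I'|\le\delta$ and $|\psi_I|\le\delta w$.

Let $g\in\mathcal C$ agree with $f$ on $I$, and put $\tilde g=g+\psi_I\in\mathcal C$. The likelihood ratio of $\tilde g$ to $g$ has second moment, under $g$,

$$\Big(1+\int_I\psi_I^2/f\Big)^n\le\exp(n\delta^2w^3/\eta)=\Lambda .$$

For $x\in I^*$,

$$\frac{U_n(\tilde g,x)}{s_{\tilde g}(x)}=\frac{s_f(x)}{s_{\tilde g}(x)}\Big(\frac{U_n(g,x)}{s_f(x)}-t\Big)+t\,\frac{s_f(x)-s_f(jw)}{s_{\tilde g}(x)} .$$

Here $\tilde g'(x)=f'(x)$ and $\tilde g(x)=f(x)+O(n^{-1/3})$. So the first ratio on the right tends to $1$ and the last term tends to $0$, uniformly in $I$, $x$ and $g$. Also, $\chi(au+b)\to\chi(u)$ uniformly in $u$ as $a\to1$ and $b\to0$.

Now change measure by the Cauchy–Schwarz inequality, as in Brown and Low (1996), and use $\chi^2\le\chi$. For all large $n$, all such $I$ and $g$, and all $x\in I^*$,

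$$q_n(g+\psi_I,x,0)\le\eta+\{\Lambda q_n(g,x,t)\}^{1/2}\le2\eta+\frac\Lambda\eta\,q_n(g,x,t). \tag{7}$$

*Step 2: a random density.* Start from $g_0=f$ and $n_0=k$. At stage $i$ we choose a non-random sample size $n_i$, with cell width $w_i$, and select some cells at random. Their union is $S_i$, and adding their bumps to $g_{i-1}$ gives $g_i$. Each stage has finitely many outcomes. Let $\mathbb E$ denote expectation over the selections, and put $m_i=\mathbb E|S_i|$, which will be positive. The construction stops as soon as $m_1+\dots+m_i\ge1-7\eta$.

Suppose that stage $i$ is reached. Call a cell of width $w_i$ *eligible* if, for every $l<i$, its distance from $S_l$ is at least

$$\eta\,w_l\,(m_l+\dots+m_{i-1})^{-1/2}. \tag{8}$$

Let $V_i$ be the union of the eligible cells. The set of points closer than (8) to some $S_l$ has expected length at most

$$\sum_{l<i}m_l+2\eta\sum_{l<i}\frac{m_l}{(m_l+\dots+m_{i-1})^{1/2}}\le1-7\eta+2\eta\int_0^1\frac{du}{\sqrt u}=1-3\eta .$$

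This set is a finite union of intervals and has finitely many possible values. Hence $\mathbb E|V_i|\ge\eta$ when $n_i$ is large. Choose $n_i>n_{i-1}$ so large that this inequality and (7) hold, and also

$$n_{i-1}w_i\le\eta/i,\qquad \mathbb E\int_0^1q_{n_i}(g_{i-1},x,t)\,dx<\varepsilon. \tag{9}$$

The last requirement can be met by (6), because $g_{i-1}$ has finitely many values.

Select the eligible cells independently, each with probability $p$. Then

$$\pi_i(p)=\mathbb E\int_{V_i\setminus S_i}q_{n_i}(g_i,x,t)\,dx$$

is a polynomial in $p$, and $\pi_i(0)<\varepsilon$. We use the largest $p=p_i\in[0,1/2]$ for which $\pi_i(p)\le\varepsilon$. Thus

$$m_i\ge\eta p_i>0,\qquad\text{and}\qquad\pi_i(p_i)=\varepsilon\ \text{ unless }p_i=1/2. \tag{10}$$

The sets $S_i$ are disjoint. Therefore $g_i\in\mathcal C$, $\sup|g_i'-f'|\le\delta$, and $\sup|g_j-g_i|\le w_{i+1}$ for $j>i$.

*Step 3: the construction stops.* Suppose that it does not. Then $\sum m_i\le1$, so (10) gives $\pi_i(p_i)=\varepsilon$ for all large $i$. The $g_i$ converge uniformly to a density $g_\infty$, and we claim that $g_\infty\in\mathcal D$ for every outcome.

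Put $L_l=\eta(\sum_{j\ge l}m_j)^{-1/2}$, so that $L_l\to\infty$. By (8), every cell selected after stage $l$ is at distance at least $L_lw_l$ from $S_l$. If $\operatorname{dist}(x,S_l)<L_lw_l$ for some $l$, then $g_\infty=g_l$ near $x$. Otherwise $g_\infty(x)=f(x)$, and

$$|g_\infty(y)-f(y)|\le w_l\le|y-x|/L_l\qquad\text{for }y\in S_l .$$

In this case each $S_l$ is at a positive distance from $x$, and $g_\infty=f$ off $\bigcup_l S_l$. It follows that $g_\infty$ is differentiable at $x$, with derivative $f'(x)$. This proves the claim.

Outside $\bigcup_{j>i}S_j$ the functions $g_\infty$ and $g_i$ agree, and so do their derivatives almost everywhere. By (4) and (9),

$$\mathbb E\int_0^1q_{n_i}(g_\infty,x,t)\,dx\ge\pi_i(p_i)-\sum_{j>i}m_j-\frac{\eta}{i+1}\longrightarrow\varepsilon .$$

By Fatou's lemma, the upper limit of the left side is at most $Q(t)$. This contradicts (6).

*Step 4: conclusion.* Let $r$ be the last stage, so that $1-7\eta\le\sum_{i\le r}m_i\le1$. Let $S_i^*$ be the union of the plateaus in $S_i$.

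For an eligible cell $I$ of stage $i$, condition on all other selections up to and including that stage. Then $g_i$ equals $g+\psi_I$ with probability $p_i$ and $g$ with probability $1-p_i$, for a fixed $g$ that agrees with $f$ on $I$. Apply (7), sum over $I$, and use (10):

$$\mathbb E\int_{S_i^*}q_{n_i}(g_i,x,0)\,dx\le2\eta m_i+\frac\Lambda\eta\,\frac{p_i}{1-p_i}\,\pi_i(p_i)\le2\eta m_i+2\eta^2p_i\le4\eta m_i .$$

We have $g_r=g_i$ on the open set $S_i$. By (4) and (9), replacing $g_i$ by $g_r$ on the left adds at most $\eta m_i$. Finally, the complement of $\bigcup_i S_i^*$ in $[0,1]$ has expected length at most $1-(1-\eta)(1-7\eta)\le8\eta$. Hence

$$\mathbb E\int_0^1\inf_{n\ge k}q_n(g_r,x,0)\,dx\le13\eta<1/k,$$

and some value of $g_r$ satisfies (5). □

The first consequence does not require a limit distribution to exist. Its hypothesis concerns only fixed densities, since the supremum is taken after the limit.

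**Theorem 2.3.** *For any estimators $T_n$, let*

$$\tau(A)=\sup_{f\in\mathcal D}\ \limsup_{n\to\infty}\int_0^1P_f\{U_n(f,x)>A\}\,dx .$$

*Suppose that $\liminf_{A\to\infty}A^{-3}\log\tau(A)=-\infty$, where $\log0=-\infty$. Then, for generic $f$ and almost every $x\in(0,1)$, $U_n(f,x)\to-\infty$ in probability along a subsequence depending on $f$ and $x$. The same statement holds with $U_n$ replaced throughout by $-U_n$.*

**Proof.** Take $s=1$ and $\chi(u)=\min\{1,(u+m+1)_+\}$, with $m$ a positive integer. Then $Q(t)\le\tau(t-m-1)$, so Lemma 2.2 applies. For generic $f$ it gives $\liminf_nP_f\{U_n(f,x)\ge-m\}=0$ almost everywhere. Intersect over $m$ and choose a diagonal subsequence. For the other tail use $\chi(-u)$. □

**Corollary 2.4.** *There are no estimators such that, for every $f\in\mathcal D$, $T_n(x)-f(x)=o_P(n^{-1/3})$ at almost every $x\in(0,1)$.*

**Proof.** Bounded convergence would give $\tau(A)=0$ for $A>0$, and Theorem 2.3 would then supply a density for which the property fails. □

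In particular, no choice of class width, even one depending on $x$ and on the sample, extends the faster rate of Zhang et al. (2001) to almost every point of every density in $\mathcal D$.

## 3. Localization

From now on $h=h_n>0$ is non-random and tends to zero. In this section suppose also that $n^{1/3}h$ is bounded. We form a sequence of local estimates whose joint limit depends neither on $f$ nor on the position of $x$ within its class.

Fix $x>0$, and note that $f(x)\le1/x$ for every non-increasing density. Let $z$ be the largest multiple of $h$ not exceeding $x$. Let $\ell$ be the smallest multiple of $h$ with $c_n:=n^{1/3}\ell\ge1/x$. The sequence $c_n$ is bounded. With $\ell_k=2^k\ell$, the intervals

$$z+\ell_k(-4,-3],\quad z+\ell_k(-3,-2],\quad z+\ell_k(2,3],\quad z+\ell_k(3,4],\qquad k\ge0,$$

are all disjoint, and their end points are multiples of $h$. Let $M_k\in\mathbb R^4$ be the vector of counts in the four intervals of index $k$, divided by $n\ell_k$. Put

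$$a_k=\tfrac14(1,1,1,1)+\frac{x-z}{5\ell_k}(0,-1,1,0),\qquad b=\tfrac12(1,-1,-1,1).$$

These vectors are orthogonal, with Euclidean norms $\|a_k\|<1$ and $\|b\|=1$. For $0<v\le1/x$, define

$$a_k(v)=a_k+(c_n/v-\|a_k\|^2)^{1/2}\,b,\qquad\text{so that}\qquad\|a_k(v)\|^2=c_n/v .$$

Theorem 2.1 of Zhang et al. (2001) states that if $h\to0$, then $\bar f_n(x)\to f(x)$ almost surely at every continuity point $x>0$. So $\hat v=\min\{\bar f_n(x)+1/n,\,1/x\}$ is consistent at such points. Let $k_n=\lfloor\frac16\log_2n\rfloor$, and define

$$g_{nk}=a_k(\hat v)\cdot M_k\quad(k\le k_n),\qquad g_{nk}=g_{nk_n}\quad(k>k_n).$$

Let $\mathbb B$ be the separable Banach space of sequences $y=(y_0,y_1,\dots)$ with $2^{-k}y_k\to0$, normed by $\sup_k2^{-k}|y_k|$. Let $Y$ be the random element of $\mathbb B$ with independent coordinates $Y_k\sim N(0,2^{-k})$.

**Lemma 3.1.** *If $h=O(n^{-1/3})$ and the non-increasing density $f$ is positive and differentiable at $x$, then*

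$$Y^{(n)}:=\big(n^{1/3}(g_{nk}-f(x))\big)_{k\ge0}\Rightarrow Y\quad\text{in }\mathbb B .$$

**Proof.** Let $t_k\in\mathbb R^4$ list the values of the tangent to $f$ at $x$, taken at the midpoints of the four intervals. Then $a_k\cdot t_k=f(x)$ and $b\cdot t_k=0$. The intervals lie within $5\ell_k$ of $x$, and $\ell_{k_n}\to0$. Hence $EM_k=t_k+o(\ell_k)$, uniformly in $k\le k_n$.

Put $\xi_{nk}=(n\ell_k/f(x))^{1/2}(M_k-EM_k)$. For large $n$, $E\|\xi_{nk}\|^2\le5$ for all $k\le k_n$. For fixed $K$, the Lindeberg theorem shows that $\xi_{n0},\dots,\xi_{nK}$ converge jointly to independent standard normal vectors, because the intervals are disjoint, their probabilities tend to zero, and $n\ell\to\infty$. Now

$$Y^{(n)}_k=2^{-k/2}\,\hat e_{nk}\cdot\xi_{nk}+2^k\,o_P(1),\qquad \hat e_{nk}=(f(x)/c_n)^{1/2}a_k(\hat v),$$

uniformly in $k\le k_n$. Since $\hat v$ is consistent, the $\hat e_{nk}$ differ from non-random unit vectors by $o_P(1)$, uniformly in $k$. So the finite-dimensional distributions of $Y^{(n)}$ converge to those of $Y$. Further, with probability tending to one,

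$$\sup_{k\ge K}2^{-k}|Y_k^{(n)}|\le2\sum_{k=K}^{k_n}2^{-k}\|\xi_{nk}\|+o_P(1),$$

and the sum has expectation $O(2^{-K})$. Thus the sequences truncated at $K$ converge, and the truncation error vanishes in probability as first $n$ and then $K$ tend to infinity. This gives convergence in $\mathbb B$ (Billingsley, 1968, Theorem 4.2). □

Let $\mathbf 1=(1,1,\dots)\in\mathbb B$. Call $H:\mathbb B\to\mathbb R$ a *rule* if it is continuous and $H(y+a\mathbf 1)=H(y)+a$ for all real $a$. A rule defines an estimator based on the counts,

$$T_n(x)=n^{-1/3}H\big((n^{1/3}g_{nk})_{k\ge0}\big).$$

Under the conditions of Lemma 3.1,

$$U_n(f,x)=H(Y^{(n)})\Rightarrow H(Y). \tag{11}$$

The following rule compares estimates across scales, in the spirit of Lepski (1990).

**Lemma 3.2.** *For every $C$ there is a rule $R$ with $P\{|R(Y)|\ge A\}\le e^{-CA^3}$ for all $A\ge1$.*

**Proof.** For $0<\lambda\le1/32$, put

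$$R(y)=\min_{j\ge0}\ \max_{k\ge j}\ \{y_k+\lambda(2^{j+1}-2^k)\}.$$

Each point of $\mathbb B$ has a neighborhood on which $|y_k|\le\lambda2^{k-1}$ for all $k$ beyond a fixed index. On this neighborhood the terms for fixed $j$ tend uniformly to $-\infty$, and the $j$th maximum tends uniformly to $+\infty$. So only finitely many terms matter locally, and $R$ is a rule.

For every $i\ge0$,

$$|R(y)|\le\lambda2^i+\sup_{k\ge i}|y_k| .$$

For the upper bound on $R(y)$, take $j=i$. For the lower bound, take $k=\max(i,j)$.

Given $A\ge1$, let $i$ be the largest index with $\lambda2^i\le A/2$. Then $2^i>A/(4\lambda)$, and

$$P\{|R(Y)|\ge A\}\le\sum_{k\ge i}2e^{-2^kA^2/8}\le4e^{-A^3/(32\lambda)} .$$

It remains to take $\lambda$ small. □

## 4. Attainable distributions

The possible limits depend on the class width only through whether $n^{1/3}h$ is bounded.

### 4.1. $\limsup n^{1/3}h=\infty$

**Theorem 4.1.** *Suppose that $h\to0$ and $n^{1/3}h$ is unbounded, and let $T_n$ be based on the counts (1). Then, for generic $f$ and almost every $x\in(0,1)$, $|U_n(f,x)|\to\infty$ in probability along a subsequence.*

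**Proof.** We apply Lemma 2.1 with $s=1$ and $\chi(u)=e^{-|u|}$. Given $f\in\mathcal C_\delta$ and $k$, take $\eta=1/(2k)$, and put

$$f_\theta(x)=f(x)+\frac{\theta\delta h}{\kappa}\sum_{j\ge0:\,(j+1)h\le1}\phi(x/h-j),\qquad0\le\theta\le1 .$$

These densities belong to $\mathcal C$ and satisfy $\sup|f_\theta'-f'|\le\delta$. They all give the counts the same distribution. So, for $x$ in a plateau, Fubini's theorem gives

$$\int_0^1q_n(f_\theta,x,0)\,d\theta\le\frac{2\kappa}{\delta n^{1/3}h}.$$

The plateaus cover all of $[0,1]$ except for a length of at most $\eta+h$. Hence, for some $\theta$,

$$\int_0^1q_n(f_\theta,x,0)\,dx\le\eta+h+\frac{2\kappa}{\delta n^{1/3}h}.$$

This is less than $1/k$ for a suitable $n\ge k$. Thus (3) holds for generic $f$, which is the assertion. □

### 4.2. $h=O(n^{-1/3})$

In view of (11), we need a rule $H$ for which $H(Y)$ has exactly a prescribed distribution. It will be a uniform limit of successive corrections. In the next two lemmas, all random variables are Borel functions of $Y$.

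**Lemma 4.2.** *Let $G$ satisfy (2), and let $\varepsilon>0$. There is a $C$ with the following property. If $Z\sim G$ and*

$$P\{|V-Z|>\varepsilon,\ \max(|V|,|Z|)\ge A\}\le e^{-C(1+A^3)}\quad\text{for all }A\ge0, \tag{12}$$

*then there is a $Z'\sim G$ with $|V-Z'|\le2\varepsilon$ almost surely.*

**Proof.** By (2), choose $C$ so that, for every $t$, both $G(t+2\varepsilon)-G(t+\varepsilon)$ and $G(t-\varepsilon)-G(t-2\varepsilon)$ are at least $e^{-C(1+|t|^3)}$. The events $\{V\le t,\,Z>t+\varepsilon\}$ and $\{V>t,\,Z\le t-\varepsilon\}$ are contained in the event in (12) with $A=|t|$. So the distribution function $F_V$ of $V$ satisfies

$$G(t-2\varepsilon)\le F_V(t)\le G(t+2\varepsilon).$$

The quantile functions $F_V^{-1}$ and $G^{-1}$ therefore differ by at most $2\varepsilon$.

Apply the probability integral transform to $V$, breaking ties with the continuous variable $Y_0$. This gives a uniform variable $W$ with $V=F_V^{-1}(W)$ almost surely. Take $Z'=G^{-1}(W)$. □

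**Lemma 4.3.** *If $G$ satisfies (2), there is a rule $H$ with $H(Y)\sim G$.*

**Proof.** Call a function on $\mathbb B$ *invariant* if it is unchanged when a multiple of $\mathbf 1$ is added to its argument. The difference of two rules is continuous and invariant. Conversely, adding a continuous invariant function to a rule gives a rule.

The functions $\theta_l(u)=(1-|u-l+1|)_+$, $l\ge1$, form a locally finite partition of unity on $[0,\infty)$, and $\theta_l(u)>0$ implies $u<l$. We shall use twice the fact that, for any $C$, a sufficiently large $C'$ satisfies

$$\sum_{l\ge1}\exp\{-C'\max(l,A/4)^3\}\le e^{-C(1+A^3)}\quad\text{for all }A\ge0. \tag{13}$$

*First approximation.* By (2), $G$ is strictly increasing, so $G^{-1}$ is continuous on $(0,1)$. With $\Phi$ the standard normal distribution function,

$$\zeta(y)=G^{-1}\big(\Phi(\sqrt{2/3}\,(y_1-y_0))\big)$$

is continuous and invariant, and $Z=\zeta(Y)\sim G$. Let $R_l$ be the rule of Lemma 3.2 with constant $C'l^3$. Then

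$$H_0=\zeta+\sum_l\theta_l(|\zeta|)R_l$$

is a rule.

Suppose that $|H_0(Y)-Z|>1$ and $\max(|H_0(Y)|,|Z|)\ge A$. Then some $l>|Z|$ has $|R_l(Y)|\ge|H_0(Y)-Z|\ge\max(1,A-l)$. Since $l\max(1,A-l)\ge\max(l,A/2)$, the probability of this event is at most the sum in (13). For large $C'$, Lemma 4.2 with $\varepsilon=1$ gives a $Z_0\sim G$ with $|H_0(Y)-Z_0|\le2$ almost surely.

*Correction.* Suppose that $H_m$ is a rule, $Z_m\sim G$, and $|H_m(Y)-Z_m|\le\beta:=2^{1-m}$ almost surely. Put $D=Y-Y_0\mathbf 1$. Since $Y_k\to0$ almost surely, we have $Y=D-(\lim_kD_k)\mathbf 1$. Thus $Z_m-H_m(Y)$ is almost surely a Borel function of $D$.

Apply the theorems of Lusin and Tietze to this function, and compose with the map $y\mapsto y-y_0\mathbf 1$. For any $C'$, this gives continuous invariant functions $u_l$ with

$$|u_l|\le\beta,\qquad P\{H_m(Y)+u_l(Y)\ne Z_m\}\le e^{-C'l^3}.$$

Let $R$ be the rule of Lemma 3.2 with constant $C'$, and put

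$$H_{m+1}=H_m+\sum_l\theta_l(|H_m-R|)\,u_l .$$

This is a rule, and $|H_{m+1}-H_m|\le\beta$ everywhere on $\mathbb B$.

Suppose that $H_{m+1}(Y)\ne Z_m$ and $\max(|H_{m+1}(Y)|,|Z_m|)\ge A$. Then $|H_m(Y)|\ge A-2$. Hence, for some $l$, both

$$H_m(Y)+u_l(Y)\ne Z_m\qquad\text{and}\qquad|R(Y)|\ge A-2-l .$$

For given $l$, use the first event if $A-2-l\le l$, and the second otherwise. The probability that both occur is then at most $\exp\{-C'\max(l,A-2-l)^3\}$. Since $\max(l,A-2-l)\ge\max(l,A/4)$, the total probability is again at most the sum in (13). For large $C'$, Lemma 4.2 with $\varepsilon=\beta/4$ gives a $Z_{m+1}\sim G$ with $|H_{m+1}(Y)-Z_{m+1}|\le\beta/2$ almost surely. This completes the induction.

The $H_m$ converge uniformly on $\mathbb B$, so their limit $H$ is a rule. Since $Z_m\to H(Y)$ almost surely, $H(Y)\sim G$. □

**Theorem 4.4.** *Let $h=h_n\to0$ be non-random class widths, and let $G$ be a distribution function on the real line. The following are equivalent.*

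(a) *There are estimators based on the counts (1), and a scale function $s$, such that for every $f\in\mathcal D$,*

$$\frac{n^{1/3}(T_n(x)-f(x))}{s(f(x),f'(x))}\Rightarrow G\quad\text{for almost every }x\in(0,1).$$

(b) *$h=O(n^{-1/3})$, and $G$ satisfies (2).*

(c) *There are non-randomized estimators based on the counts (1) such that*

$$n^{1/3}(T_n(x)-f(x))\Rightarrow G$$

*for every non-increasing density $f$ on $[0,\infty)$ and every $x>0$ at which $f$ is positive and differentiable.*

**Proof.** That (b) implies (c) follows from Lemma 4.3 and (11). Clearly (c) implies (a), with $s=1$.

Assume (a). Theorem 4.1 gives $h=O(n^{-1/3})$. Suppose that, for some $\varepsilon$, the inequality (2) holds for no $C$. Choose an open interval $(a,a+\varepsilon)$ to which $G$ gives positive mass, and a continuous $\chi$ with values in $[0,1]$ that is positive exactly on this interval. By (a) and bounded convergence,

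$$Q(t)=\int\chi(u-t)\,dG(u)\le G(a+t+\varepsilon)-G(a+t).$$

Since $(1+|t|^3)/(1+|a+t|^3)$ is bounded, the hypothesis of Lemma 2.2 holds. So (3) holds for some $f\in\mathcal C$. But (a) gives $q_n(f,x,0)\to\int\chi\,dG>0$ for almost every $x$, a contradiction. □

The limit found by Zhang et al. (2001) for $h=o(n^{-1/3})$ is the case of (a) in which $s=(4f|f'|)^{1/3}$ and $G$ is Chernoff's distribution. By Theorem 4.4, this distribution remains attainable at $h=cn^{-1/3}$, where their Corollary 4.4 gives limits for $\bar f_n(x)$ only along subsequences. It is not attainable when $n^{1/3}h$ is unbounded.

When $h=O(n^{-1/3})$, the density proportional to $e^{-|t|^p}$, $p>0$, is attainable exactly when $p\le3$. The constant in Chernoff's tail exponent can thus be improved at will, but the power cannot. No law that misses an open interval is attainable, which excludes bounded, one-sided and lattice limits. On the other hand, (2) is preserved when $G$ is mixed with any other law. A limit may therefore put any mass less than one at zero, although Corollary 2.4 excludes mass one.

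Two restrictions should be noted. The estimators in (c) are constructed point by point, so the theorem does not say which of these laws can be attained by estimators that are themselves non-increasing. Also, although the exceptional densities of Section 2 are continuously differentiable, Step 3 of Lemma 2.2 applies the hypothesis to a density whose derivative may be discontinuous. The necessity of (2) is not asserted when $\mathcal D$ is replaced by $\mathcal C$ in (a).
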